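# A Short Proof of Equilibrium Uniqueness in Randomized Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized prediction game, a classifier and an attacker each choose a probability distribution over their strategies. The main theorem on these games, due to Rota Bulò *et al.*, states that there is exactly one Nash equilibrium when the pseudo-Jacobian is positive definite. Its proof invokes Rosen's theory of concave games, and hence Kakutani's fixed-point theorem. In this work we prove it from first principles, under the same hypotheses. We minimize an expected squared hinge loss and show, by exchanging two independent samples, that the minimum is zero. Existence and uniqueness then take a few lines each. We also recover both explicit uniqueness criteria of the original paper without computing determinants.

## I. Introduction

Spam filters and malware detectors face opponents who alter their data in order to escape detection. Brückner *et al.* [2] modeled this conflict as a non-zero-sum game, and Rota Bulò *et al.* [1] extended the model by letting both sides randomize. Since the players move simultaneously, it matters whether the game singles out one equilibrium on which the learner can base its classifier.

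The main theorem of [1], numbered there as Theorem 2, gives this guarantee whenever the pseudo-Jacobian of the game is positive definite. It is deduced from results of Rosen [3], who obtains existence from Kakutani's theorem and uniqueness from the Kuhn–Tucker conditions. Two explicit criteria for positive definiteness are then derived in [1], each by locating the roots of a characteristic polynomial.

Here we give a direct proof of the whole statement, existence included. It uses elementary calculus and the fact that a continuous function attains its minimum on a compact set. It needs no fixed-point, minimax or separation theorem, and no induction, projection or iteration. The idea of summing squared positive parts comes from the work of Brown and von Neumann [4] and Nikaidô [5] on zero-sum games. We apply it to the linear inequalities of Minty [6], [7], which lets it handle the non-zero-sum games of [1].

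Sect. II recalls the model and proves the theorem and the first criterion. Sect. III discusses the scope of the argument, Sect. IV compares it with earlier proofs, and Sect. V concludes. The second criterion is proved in the supplementary material.

## II. Randomized Prediction Games

A *learner* selects a weight vector $w\in\mathbb R^m$. A *data generator* selects feature vectors $X=(x_1,\dots,x_n)$, with $x_i\in\mathbb R^m$ and fixed labels $y_i\in\{-1,+1\}$. Their costs are

$$
c_l(w,X)=\rho_l\Omega_l(w)+\sum_{i=1}^n\ell_l(w^\top x_i,y_i),\qquad
c_d(w,X)=\rho_d\Omega_d(X)+\sum_{i=1}^n\ell_d(w^\top x_i,y_i),
$$

where $\Omega_{l/d}$ are regularizers, $\ell_{l/d}$ are losses, and $\rho_{l/d}>0$.

### A. Definition of the game

In the randomized game, the players choose parameters $\theta_l\in\Theta_l$ and $\theta_d\in\Theta_d$ from non-empty, compact, convex subsets of Euclidean spaces. Then $w\sim p_l(\cdot;\theta_l)$ and $X\sim p_d(\cdot;\theta_d)$ are drawn independently. We write $\bar c_{l/d}(\theta)$ for the expected costs, assumed finite, at the profile $\theta=(\theta_l,\theta_d)\in\Theta=\Theta_l\times\Theta_d$. A profile is a *Nash equilibrium* if neither player can lower its expected cost by changing only its own parameter.

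For fixed weights $r=(r_l,r_d)>0$, the *pseudo-gradient* is

$$
g(\theta)=\begin{bmatrix}r_l\nabla_{\theta_l}\bar c_l(\theta)\\ r_d\nabla_{\theta_d}\bar c_d(\theta)\end{bmatrix}.
$$

Its Jacobian $J(\theta)$ is the *pseudo-Jacobian*. This matrix need not be symmetric, and we call it positive definite if $t^\top J(\theta)t>0$ for all $t\ne0$. We write $[u]_+=\max(0,u)$.

### B. Existence and uniqueness of a Nash equilibrium

**Assumption 1.** The expected costs are twice differentiable on $\Theta$, and each is convex in the parameter of its own player.

**Theorem 1** ([1, Thm. 2])**.** *Suppose that Assumption 1 holds and that, for some fixed $r>0$, the matrix $J(\theta)$ is positive definite at every $\theta\in\Theta$. Then the game has exactly one Nash equilibrium.*

*Proof.* Let $\theta\neq\theta'$ be profiles and put $t=\theta'-\theta$. The function $s\mapsto g(\theta+st)^\top t$ has derivative $t^\top J(\theta+st)t>0$ on $[0,1]$, so

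$$
\big(g(\theta')-g(\theta)\big)^\top(\theta'-\theta)>0. \tag{1}
$$

**A squared hinge loss.** Let $\eta,\eta'$ be independent random profiles with a common distribution whose support is $\Theta$. For example, give mass $2^{-j}$ to the $j$th term of a dense sequence. Define

$$
H(\theta)=\mathbb E\Big[\,[\,g(\eta)^\top(\theta-\eta)\,]_+^2\Big]. \tag{2}
$$

Since $g$ is continuous and $\Theta$ is compact, $\eta$ and $g(\eta)$ are bounded. Also, $[u]_+^2$ has the continuous derivative $2[u]_+$. Thus $H$ can be differentiated under the expectation, and it has a minimizer $\theta^\star$ on $\Theta$. Put

$$
\xi=[\,g(\eta)^\top(\theta^\star-\eta)\,]_+,\qquad \xi'=[\,g(\eta')^\top(\theta^\star-\eta')\,]_+ .
$$

We have $\nabla H(\theta^\star)=2\,\mathbb E[\xi g(\eta)]$, so minimality on the convex set $\Theta$ gives

$$
\mathbb E[\xi g(\eta)]^\top\theta^\star\le \mathbb E[\xi g(\eta)]^\top\theta\qquad\text{for all }\theta\in\Theta. \tag{3}
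$$

Consequently,

$$
\begin{aligned}
\mathbb E[\xi^2]\,\mathbb E[\xi]
&=\mathbb E\big[\xi\xi'\,g(\eta)^\top(\theta^\star-\eta)\big]\\
&\le\mathbb E\big[\xi\xi'\,g(\eta)^\top(\eta'-\eta)\big]\\
&=-\tfrac12\,\mathbb E\big[\xi\xi'\,(g(\eta')-g(\eta))^\top(\eta'-\eta)\big]\le0 .
\end{aligned} \tag{4}
$$

The first line uses independence and $[u]_+^2=[u]_+u$. The second is (3) at $\theta=\eta'$, multiplied by $\xi'\ge0$ and averaged. The third follows by exchanging $\eta$ and $\eta'$ and then applying (1).

Hence $\xi=0$ almost surely. Since $g$ is continuous and $\eta$ has support $\Theta$,

$$
g(\theta)^\top(\theta-\theta^\star)\ge0\qquad\text{for all }\theta\in\Theta. \tag{5}
$$

**Existence.** Let $\theta_l\in\Theta_l$ and $t=(\theta_l-\theta_l^\star,\,0)$. For $0<s\le1$, inequality (5) at $\theta^\star+st$ says that $\frac{d}{ds}\bar c_l(\theta^\star+st)\ge0$. Therefore $\bar c_l(\theta_l,\theta_d^\star)\ge\bar c_l(\theta^\star)$. The same argument applies to the data generator, so $\theta^\star$ is an equilibrium.

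**Uniqueness.** Let $\theta\ne\theta^\star$ be a profile and put $\mu=(\theta+\theta^\star)/2$. By (1) for the pair $\mu,\theta$ and by (5) at $\mu$,

$$
g(\theta)^\top(\theta^\star-\theta)<g(\mu)^\top(\theta^\star-\theta)\le0 .
$$

Thus $\nabla_{\theta_k}\bar c_k(\theta)^\top(\theta_k^\star-\theta_k)<0$ for some $k\in\{l,d\}$. Player $k$ gains by a small move towards $\theta_k^\star$, so $\theta$ is not an equilibrium. ∎

### C. A sufficient condition on regularizers and losses

We now derive the first criterion of [1]. Separate each expected cost into its expected regularizer and its expected total loss:

$$
\bar c_k(\theta)=\rho_k\bar\Omega_k(\theta_k)+\bar L_k(\theta),\qquad k\in\{l,d\}.
$$

**Assumption 2.** For each $k$, the functions $\bar\Omega_k$ and $\bar L_k$ are twice continuously differentiable in $\theta_k$. In that variable, $\bar\Omega_k$ is strongly convex and $\bar L_k$ is convex.

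The criterion involves the following quantities, where $\|\cdot\|$ applied to a matrix is the spectral norm:

$$
\lambda_k^\Omega=\inf_{\Theta_k}\lambda_{\min}\big(\nabla^2\bar\Omega_k\big),\qquad
\lambda_k^L=\inf_{\Theta}\lambda_{\min}\big(\nabla^2_{\theta_k\theta_k}\bar L_k\big),
$$

$$
R=\tfrac12\Big[(\nabla^2_{\theta_l\theta_d}\bar L_l)^\top+\nabla^2_{\theta_d\theta_l}\bar L_d\Big],\qquad
\tau=\sup_\Theta\lambda_{\max}(RR^\top)=\sup_\Theta\|R\|^2 .
$$

As in [1], the convexity requirements are understood as conditions on the Hessians, so that $\lambda_k^\Omega>0$ and $\lambda_k^L\ge0$.

**Lemma 1** ([1, Lem. 1])**.** *Let Assumption 2 hold, and put $a=\rho_l\lambda_l^\Omega+\lambda_l^L$ and $b=\rho_d\lambda_d^\Omega+\lambda_d^L$. If $ab>\tau$, then $J$ is positive definite throughout $\Theta$ for $r=(1,1)$.*

*Proof.* Let $t=(t_l,t_d)\ne0$. The off-diagonal blocks of $J$ contribute $2t_d^\top Rt_l$ to $t^\top Jt$. By the Cauchy–Schwarz inequality,

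$$
\begin{aligned}
t^\top Jt&\ge a\|t_l\|^2+b\|t_d\|^2-2\sqrt\tau\,\|t_l\|\|t_d\|\\
&=\big(\sqrt a\,\|t_l\|-\sqrt b\,\|t_d\|\big)^2+2\big(\sqrt{ab}-\sqrt\tau\big)\|t_l\|\|t_d\|>0 .
\end{aligned} \tag{6}
$$

∎

Under Assumptions 1 and 2, Theorem 1 therefore gives a unique equilibrium whenever $ab>\tau$.

### D. Finding a Nash equilibrium

In the proof of Theorem 1, $\theta^\star$ was an arbitrary minimizer of $H$. The equilibrium is thus the only minimizer on $\Theta$ of the convex, differentiable function (2), and the minimum is zero.

This has a familiar reading in learning terms. Each sampled profile $\eta$ supplies one linear constraint on $\theta$, the variable $\xi$ is its slack, and $H$ is the squared hinge risk. Inequality (4) shows that this training problem is realizable.

## III. Discussion

Second derivatives enter the proof of Theorem 1 only through (1). The same proof therefore gives the more general statement quoted from Rosen in [1], in which the costs are only continuously differentiable and (1) is assumed directly. The strategy sets need no description by inequalities and no constraint qualification. The argument also applies unchanged to any finite number of players.

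The paper [1] separately quotes the Debreu–Glicksberg–Fan existence theorem for continuous, quasi-convex costs. We neither use nor reprove that result. In that generality it contains Brouwer's theorem: for a continuous self-map $f$ of $\Theta_l=\Theta_d$, the equilibria for the costs $\|\theta_l-\theta_d\|^2$ and $\|\theta_d-f(\theta_l)\|^2$ correspond exactly to the fixed points of $f$. It is the monotonicity property (1) that allows an elementary proof of existence in Theorem 1.

## IV. Related Work

Theorem 1 is a form of Rosen's theorem [3], and the derivation of (1) is the standard one. The solvability of (5) for monotone maps is Minty's theorem [6], [7], and passing along segments from (5) to an equilibrium is also his device. Estimate (6) is a routine bound for block matrices. Since uniqueness is short in most treatments, the known proofs differ mainly in what they require for existence.

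**Fixed points.** The usual proofs apply Kakutani's theorem to the best responses [3], or Brouwer's theorem to a projected gradient step [8], [9]. See [10, App. A.3] for a recent instance. These proofs are brief only when the topological theorem is taken for granted. Banach's contraction principle can replace it if $J$ is bounded and uniformly positive definite [9], but Theorem 1 assumes neither.

**Convex geometry.** System (5) can be reduced by compactness to finite subsystems, which are then solved by a minimax or separation theorem. Granas and Lassonde [11] replace that theorem with an elementary intersection principle. In the version presented in [12], one verifies a covering condition, proves the principle by induction with a distance minimization at each step, and concludes by the finite intersection property. Here (3) and (4) replace all three stages. The symmetrization in (4) is the one used there to verify the covering condition.

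**Algorithms and gap functions.** Averaging projected gradient steps, as in Bruck [13], also leads to (5). This requires the properties of the projection, a choice of step sizes, a telescoping estimate and a passage to the limit. One can instead minimize Fukushima's gap function [14]. That function is defined by an inner maximization, which has to be differentiated, and the analysis in [14] assumes a continuous Jacobian. By contrast, (2) is explicit, and differentiating it involves no derivative of $g$. Crouzeix [15] gives a further elementary existence proof. We know that note only from its abstract, so this comparison does not cover it.

**Sums of squared positive parts.** The closest precursors are the minimax proofs of Brown and von Neumann [4] and Nikaidô [5], which work with a symmetric zero-sum game and use the skew-symmetry of its payoff. Hofbauer and Sandholm [16] use the Brown–von Neumann function as a Lyapunov function in monotone population games, with payoffs evaluated at the current state. Our contribution is the adaptation (2). Evaluating $g$ at the sampled profile makes the objective convex, monotonicity takes the place of skew-symmetry, and a distribution with full support treats all the constraints at once.

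## V. Conclusions and Future Work

We have proved the uniqueness theorem for randomized prediction games by one minimization and one exchange of independent samples. The proof also identifies the equilibrium as the minimizer of a squared hinge risk. We make no claim about the efficiency of computing it in this way. How to choose the sampling distribution for that purpose is a natural question for further study.

## Supplementary Material

The supplement to [1] gives a second criterion, which generalizes that of [2] and is stated in terms of the underlying losses. It also follows from (6).

**Assumption 3.** There are independent random matrices $V_l,V_d$, not depending on $\theta$, such that $w$ and $X$ are distributed as $V_l\theta_l$ and $V_d\theta_d$.

**Assumption 4.** The regularizers $\Omega_{l/d}$ are strongly convex and the losses $\ell_{l/d}(\cdot,y)$ are convex. All of them are twice differentiable at the sampled values.

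We take the expected costs to be twice differentiable under the expectation sign, as [1] does in its formula for the pseudo-Jacobian. This convention is needed only for the present criterion.

Let $V_d^{(i)}$ be the block of rows of $V_d$ that produces $x_i$. Put $M_i=V_d^{(i)\top}V_l$, so that the $i$th score is $z_i=\theta_d^\top M_i\theta_l$. Write $\ell'_{k,i}$ and $\ell''_{k,i}$ for the derivatives of $\ell_k(\cdot,y_i)$ at $z_i$, and set

$$
\lambda_k=\inf_{\Theta_k}\lambda_{\min}\Big(\mathbb E\big[V_k^\top\nabla^2\Omega_k(V_k\theta_k)V_k\big]\Big)\ge0,
$$

$$
Q=\sum_i\mathbb E\big[(\ell'_{l,i}+\ell'_{d,i})M_i\big],\qquad \tau_Q=\sup_\Theta\|Q\|^2 .
$$

The definition of $Q$ printed in [1] has a misplaced transpose. We use the matrix that occurs in the proof there.

**Assumption 5.**

(i) At every profile, $\ell''_{l,i}=\ell''_{d,i}$ almost surely for all $i$.

(ii) $4\rho_l\rho_d\lambda_l\lambda_d>\tau_Q$.

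**Theorem 2** ([1, supplement])**.** *Under Assumptions 3–5, $J$ is positive definite throughout $\Theta$ for $r=(1,1)$, and the game has exactly one Nash equilibrium.*

*Proof.* Fix $t=(t_l,t_d)\ne0$, and put $\alpha_i=\theta_d^\top M_it_l$ and $\beta_i=t_d^\top M_i\theta_l$. Inside the expectation, sample $i$ contributes $\ell'_{l,i}\alpha_i+\ell'_{d,i}\beta_i$ to $g(\theta)^\top t$. By Assumption 5(i), the derivative of this contribution in the direction $t$ is almost surely

$$
\ell''_{l,i}\,(\alpha_i+\beta_i)^2+(\ell'_{l,i}+\ell'_{d,i})\,t_d^\top M_it_l .
$$

The first term is non-negative by convexity. Summing over $i$, taking expectations and adding the regularizers gives

$$
t^\top Jt\ge\rho_l\lambda_l\|t_l\|^2+\rho_d\lambda_d\|t_d\|^2+t_d^\top Qt_l .
$$

By Assumption 5(ii), estimate (6) applies with $a=\rho_l\lambda_l$, $b=\rho_d\lambda_d$ and $\tau=\tau_Q/4$. Hence $t^\top Jt>0$. Linear substitution and expectation preserve convexity, so Assumption 1 holds as well, and Theorem 1 applies. ∎
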